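# The Minimax Sample Complexity of Correlated Equilibria in Markov Games with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

V-learning finds an $\varepsilon$-approximate correlated equilibrium (CE) of a general-sum Markov game with $S$ states, horizon $H$, and at most $A$ actions per agent from $\widetilde O(H^5SA^2/\varepsilon^2)$ episodes. We determine the sample complexity of this task when transitions can be drawn from a generative model. For every fixed number $N\ge3$ of agents, it is
$$\widetilde\Theta\big(H^3SA(A+H)/\varepsilon^2\big)$$
transitions. In particular, when $A\le H$, learning a CE is no harder than solving a single-agent problem. Our algorithm is model-free, and each agent learns from its own rewards. Its output policy stops advising an agent once that agent disobeys. This dependence on past actions is necessary: for policies that ignore past actions, including all Markov policies, we show that the minimax rate is $\widetilde\Theta(H^4SA^2/\varepsilon^2)$. We also prove that online learning requires $\widetilde\Omega(H^3SA^2/\varepsilon^2)$ episodes, so V-learning is optimal in $S$, $A$, and $\varepsilon$.

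## 1 Introduction

The number of joint actions in a Markov game grows exponentially with the number of agents. A central finding of multi-agent reinforcement learning is that correlated solution concepts escape this *curse of multiagents*. Mao et al. (2022) and Jin et al. (2021) learn a coarse correlated equilibrium (CCE) from $\widetilde O(H^5SA/\varepsilon^2)$ episodes and a correlated equilibrium from $\widetilde O(H^5SA^2/\varepsilon^2)$ episodes. Mao et al. leave open how far their bounds can be tightened.

For CCE, Li et al. (2022) settled the question in the generative model, where the learner may sample a transition from any state. The minimax rate for a fixed number of agents is $H^4SA/\varepsilon^2$. Passing from CCE to CE costs V-learning a factor of $A$, so the natural guess for CE is $H^4SA^2/\varepsilon^2$. We show that this guess is correct for Markov policies, but too large by a factor of $\min\{A,H\}$ in general.

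| Solution concept | Minimax number of transitions, fixed $N\ge3$ | Reference |
|---|---|---|
| CCE | $\widetilde\Theta(H^4SA/\varepsilon^2)$ | Li et al. (2022) |
| CE | $\widetilde\Theta(H^3SA(A+H)/\varepsilon^2)$ | Theorems 1 and 3 |
| Markov CE | $\widetilde\Theta(H^4SA^2/\varepsilon^2)$ | Theorems 2 and 3 |

**Contributions.** 1) We learn a CE from $\widetilde O(H^3S\sum_iA_i(A_i+H)/\varepsilon^2)$ transitions, where agent $i$ has $A_i$ actions (Section 3). The bound holds for every $\varepsilon\in(0,H]$ and has no lower-order terms. A variant of the algorithm learns a Markov CE at the optimal rate. 2) We prove matching lower bounds for $\varepsilon\le H/\mathrm{polylog}(A)$, valid even for centralized learners with unlimited computation (Section 4). 3) The same construction gives an online lower bound of $\widetilde\Omega(H^3SA^2/\varepsilon^2)$ episodes. We do not determine the optimal power of $H$ in the online model.

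**Related Work.** Song et al. (2021), Jin et al. (2021), and Mao et al. (2022) learn CE by combining V-learning with swap-regret minimization. Cui et al. (2023) learn a Markov CE online from $\widetilde O(H^6S^2A^2/\varepsilon^2)$ episodes. The work closest to our upper bound is Li et al. (2022). We follow their plan of a backward sweep with variance-dependent bonuses, which rests on the total-variance argument of Azar et al. (2013). The $H^4SA$ term in our lower bound is the familiar single-agent term, and we reprove it for completeness.

Withholding recommendations after a deviation is part of the extensive-form correlated equilibrium of von Stengel and Forges (2008). Solan and Vieille (2002) use punishments to construct correlated equilibria of stochastic games. Our one-step routine combines the stationary-distribution method for internal regret (Stoltz and Lugosi, 2005; Blum and Mansour, 2007), the Prod update (Cesa-Bianchi et al., 2007), and label-efficient prediction (Cesa-Bianchi et al., 2005). Lu et al. (2025) control external and swap regret simultaneously under full information.

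Dagan et al. (2024) and Peng and Rubinstein (2024) find a CE of a one-step game with nearly linearly many queries when the accuracy is constant. Some restriction on $\varepsilon$ is therefore unavoidable in a quadratic lower bound. They also give tree-based lower bounds on swap regret against an adversary, but these do not apply to a learner that controls every agent. Hiding a long path is a standard source of hardness for equilibria (Hart and Nisan, 2018; Göös and Rubinstein, 2018), and Anagnostides et al. (2026) prove that computing a CE of a polytope game is PPAD-complete. Certifying that a distribution is not a CE by a Markov chain on actions goes back to Hart and Schmeidler (1989).

## 2 Preliminaries

A Markov game has $N$ agents, a horizon $H$, a set of $S$ states with initial state $s_1$, and action sets $\mathcal A_i$ of sizes $A_i$. Let $A=\max_iA_i$. If the joint action $\mathbf a$ is played in state $s$ at step $h$, agent $i$ receives a deterministic reward $r_{h,i}(s,\mathbf a)\in[0,1]$, and the next state is drawn from $P_h(\cdot\mid s,\mathbf a)$. We call a pair $(h,s)$ a *cell*.

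**Sampling models.** In the *generative model*, a *call* specifies $(h,s,\mathbf a)$ and returns the rewards and an independent next state. In the *online model*, the learner plays whole episodes from $s_1$.

**Correlated policy.** As in Mao et al. (2022), a correlated policy $\pi$ selects a joint action from a random seed, the past states and joint actions, and the current state. We call the component selected for agent $i$ its *recommendation*, and write $V_i^\pi$ for its expected total reward. A policy is *unmonitored* if it does not depend on past actions. Markov policies are unmonitored, as are the certified policies that V-learning outputs.

**Correlated equilibrium.** A strategy modification $\psi$ of agent $i$ assigns a map $\mathcal A_i\to\mathcal A_i$ to each cell. Under $\psi\diamond\pi$, agent $i$ applies this map to its recommendation, and the other agents obey theirs.

**Definition 1.** A correlated policy $\pi$ is an *$\varepsilon$-approximate CE* if $V_i^{\psi\diamond\pi}-V_i^\pi\le\varepsilon$ for every agent $i$ and each of its modifications $\psi$.

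Our lower bounds use this definition. Our upper bounds hold even when the map may also depend on all past states and joint actions, as in Song et al. (2021).

## 3 Learning CE with Sparse Probes

Fix $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, and set
$$\iota=6\log\frac{2NSAH}{\delta},\qquad \alpha=\frac{\varepsilon}{28H},\qquad m=\Big\lceil\frac{\iota}{\alpha^2}\Big\rceil,\qquad T=mHA,\qquad J=\lfloor\log_2(1+HA)\rfloor .$$
We process the cells backward in time and maintain value estimates $v_{h,i}$, rescaled to $[0,1]$. A call at $(h,s)$ that returns $s'$ gives agent $i$ the observation
$$X_i=r_{h,i}(s,\mathbf a)/H+v_{h+1,i}(s')\in[0,1].$$

### 3.1 Learning CE

Suppose that an agent receives no further advice after it first disobeys. It can then exploit the information in a recommendation only once, and its later deviations are uninformed. Uninformed gains accumulate over $H$ steps, so they must be of order $\alpha/H$ per step. The single informed gain only needs to be of order $\alpha$.

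A swap-regret bound of $\alpha$ does not suffice, because the agent can wait for a rare recommendation that is very bad. We need the regret of each recommendation to be of order $\alpha$ *times its probability*, up to an additive $\alpha/(HA)$. Algorithm 1 achieves this in $T$ rounds, but draws samples in only a few of them. The more often an action has been recommended, the less often that recommendation needs to be checked.

Agent $i$ keeps a set $\mathcal E$ of experts. There is an expert $b$ for each $b\in\mathcal A_i$, with step size $\eta_b=\alpha/A$. There is also an expert $(a,b,j)$ for all $a,b\in\mathcal A_i$ and $0\le j\le J$, with step size $\alpha2^{-j}$. Given the strategy $p_t$ and the levels $j_t$ defined below, their gains on a payoff vector $x$ are
$$g_{t,b}(x)=x(b)-\langle p_t,x\rangle,\qquad g_{t,(a,b,j)}(x)=\mathbb 1[j_t(a)=j]\,p_t(a)\,\big(x(b)-x(a)\big).$$

> **Algorithm 1: Sparse Probing (agent $i$, cell $(h,s)$)**
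>
> Initialize $w_e=1$ for all $e\in\mathcal E$. For $t=1,\dots,T$:
>
> 1. Set $j_t(a)=\lfloor\log_2(1+\frac1m\sum_{t'<t}p_{t'}(a))\rfloor$ for each action $a$.
> 2. Let $p_t$ be a stationary distribution of the continuous-time chain that jumps from $a$ to $b$ at rate $\eta_bw_b+\eta_ew_e$, where $e=(a,b,j_t(a))$.
> 3. Set $q_t=\max\{1/A,\ \max_a2^{-j_t(a)}p_t(a)\}$.
> 4. With probability $q_t$, *probe* as follows. For each $b\in\mathcal A_i$, make one call in which agent $i$ plays $b$ and the others draw from their round-$t$ strategies, and let $x(b)$ be the observed $X_i$. Then multiply every $w_e$ by $1+\eta_e\,g_{t,e}(x)/q_t$.

> **Algorithm 2: Construction of the Output Policy $\bar\pi$**
>
> Initialize $v_{H+1,i}=0$. For $h=H,\dots,1$ and every state $s$:
>
> 1. All agents run Algorithm 1 in step. Let $\mu_{h,s}$ be the average over $t\in[T]$ of the product of their round-$t$ strategies.
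> 2. Make $2mH$ independent calls with $\mathbf a\sim\mu_{h,s}$, grouped into pairs. Let $\bar Y_i$ be the average over the pairs $(X_i,X_i')$ of $X_i+3\alpha(X_i-X_i')^2$.
> 3. Set $v_{h,i}(s)=\min\{\bar Y_i+2\alpha/H,\ (H-h+1)/H\}$.
>
> The seed of $\bar\pi$ is a table with one independent draw from $\mu_{h,s}$ for each cell. Agent $i$ is recommended its entry of the table as long as all its past actions have agreed with the table. Otherwise it is recommended a fixed default action.

No agent uses the rewards or actions of another agent. The agents only need to take part in one another's calls, and to share a random round index when sampling from $\mu_{h,s}$. The following theorem is proved in Appendix B.

**Theorem 1** (Sample complexity of learning CE). *With probability at least $1-\delta$, Algorithm 2 makes*
$$O\Big(\frac{H^3S\,\iota^2}{\varepsilon^2}\sum_{i=1}^NA_i(A_i+H)\Big)$$
*calls, and its output $\bar\pi$ is an $\varepsilon$-approximate CE.*

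### 3.2 Learning Markov CE

Under a Markov policy, an agent can exploit its recommendation at every step. For this case we use the *dense variant* of the algorithm. It sets $j_t(a)=0$ and $q_t=1$ throughout, and outputs the Markov policy that draws from $\mu_{h,s}$ at each cell.

**Theorem 2** (Sample complexity of learning Markov CE). *The dense variant makes $O(NH^4SA^2\iota/\varepsilon^2)$ calls. With probability at least $1-\delta$, its output is an $\varepsilon$-approximate CE.*

## 4 Sample Complexity Lower Bounds

### 4.1 One-Step Games

A *coin family* is a random one-step game with three agents, $A$ actions each, and payoffs
$$U_i(\mathbf a)=U_i^0(\mathbf a)+U_i^1(\mathbf a)\,G(\mathbf a).$$
The functions $U_i^0,U_i^1$ are fixed and take values in $[-1,1]$. Only the $\{0,1\}$-valued function $G$ is random. A *flip* of $\mathbf a$ returns an independent $\pm1$ variable with mean $2\theta G(\mathbf a)$. For a distribution $\mu$ on joint actions, let
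$$\mathrm{gap}(\mu)=\sum_{i=1}^3\max_{\psi:\mathcal A_i\to\mathcal A_i}\mathbb E_{\mathbf a\sim\mu}\big[U_i(\psi(a_i),\mathbf a_{-i})-U_i(\mathbf a)\big].$$
The family is *$(\Gamma,\gamma)$-hard* if, for every $\theta\in(0,1/8]$, every learner that makes at most $\Gamma/\theta^2$ flips outputs a $\mu$ with $\mathrm{gap}(\mu)\ge\gamma$ with probability at least $0.9$.

**Proposition 1.** *There is an absolute constant $C$ such that an $(A^2/\log^CA,\ 1/\log^CA)$-hard coin family exists for every sufficiently large $A$.*

The game hides a sequence of nearly $A$ keys. Finding a key from its predecessor costs nearly $A/\theta^2$ flips, and skipping ahead is no cheaper than following the whole sequence. The equilibrium conditions make each agent's recommendations describe a binary search for the first key that the agent cannot produce. They also force the three searches to agree, and force an agent who produces one key to produce the next. Every approximate CE therefore carries information about the last key. The proof is in Appendix C.

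### 4.2 Markov Games

Placing an independent hard game in each of $\Omega(HS)$ cells gives the next theorem, proved in Appendix D.

**Theorem 3** (Lower bounds). *There are absolute constants $A_0$ and $C$ such that the following holds for all $N\ge3$, $S\ge6$, $H\ge4$, $A\ge A_0$, and $\varepsilon\le H/\log^CA$. Suppose an algorithm outputs an $\varepsilon$-approximate CE with probability at least $1/2$ on every Markov game with these parameters. Then, in the worst case:*

*(a) in the generative model, it makes at least $H^3SA(A+H)/(\varepsilon^2\log^CA)$ calls;*

*(b) if its output is always unmonitored, it makes at least $H^4SA^2/(\varepsilon^2\log^CA)$ calls;*

*(c) in the online model, it plays at least $H^3SA^2/(\varepsilon^2\log^CA)$ episodes.*

## 5 Concluding Remarks

For any fixed number $N\ge3$ of agents, we have determined the sample complexity of CE and of Markov CE in the generative model, up to logarithmic factors. The two rates differ by a factor of $\min\{A,H\}$, which measures the statistical value of letting a policy react to disobedience.

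In the online model, Theorem 3(c) matches V-learning in $S$, $A$, and $\varepsilon$, but not in $H$. Carrying Theorem 1 over to that model would require a way to reach each cell when its probes are due. Our upper bounds also grow linearly with $N$, and we have not shown that this is necessary.

## Appendix A: A Technical Lemma

**Lemma 1.** *Let $Z_1,\dots,Z_{n+1}$ be an adapted process in $[0,1]$, with $n\le H$ and $Z_1$ deterministic. Write $D_k=Z_{k+1}-Z_k$, and let $\mathbb E_k$ be the conditional expectation at time $k$. If $\beta\in[0,1/2]$ and $\mathbb E_kD_k\le\beta(1/H+\mathbb E_kD_k^2)$ for all $k$, then $\mathbb EZ_{n+1}\le Z_1+2\beta$.*

*Proof.* Let $f(z)=z-\beta z^2$. Since $0\le1-2\beta Z_k\le1$,
$$\mathbb E_k[f(Z_{k+1})-f(Z_k)]=(1-2\beta Z_k)\,\mathbb E_kD_k-\beta\,\mathbb E_kD_k^2\le\beta/H .$$
Sum over $k$ and use $z-\beta\le f(z)\le z$ on $[0,1]$. ∎

## Appendix B: Proofs for Section 3

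Fix a cell $(h,s)$ and an agent $i$, and condition on the estimates for step $h+1$. Write $X=X_i$, $\mu=\mu_{h,s}$, $v=v_{h,i}(s)$, and $Q(\mathbf a)=\mathbb E[X\mid\mathbf a]$. Let $\mu_i$ be the marginal of agent $i$.

For a map $\psi:\mathcal A_i\to\mathcal A_i$, let $\mathbb E_\psi$ be the expectation over a fresh call in which $\mathbf a\sim\mu$ and $a_i$ is replaced by $\psi(a_i)$. We write $\mathbb E_{\rm id}$ for the identity map. We imagine that the vector $x$ is drawn in every round, independently of the decision to probe. Let $g_{t,e}=g_{t,e}(x)$, and let $\mathbb E_t$ condition on all rounds before $t$.

**Lemma 2.** *In both variants, with probability at least $1-|\mathcal E|^2e^{-\iota}$, every expert $e$ satisfies*
$$\sum_{t=1}^T\mathbb E_tg_{t,e}\le\frac{\iota}{\eta_e}+2\eta_e\sum_{t=1}^T\frac{\mathbb E_tg_{t,e}^2}{q_t}.$$

*Proof.* Let $z_{t,e}=\eta_eg_{t,e}/q_t$ if the agent probes in round $t$, and $z_{t,e}=0$ otherwise. The choice of $q_t$ gives $|z_{t,e}|\le\alpha<1/2$, so the weights stay positive.

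Let $\Lambda(a,b)$ be the jump rates in round $t$. Stationarity of $p_t$ gives, for every $x$,
$$\sum_e\eta_ew_e\,g_{t,e}(x)=\sum_{a,b}p_t(a)\Lambda(a,b)\big(x(b)-x(a)\big)=0 .$$
The total weight therefore never changes, and $w_e\le|\mathcal E|$ at all times.

We have $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$. Hence
$$\prod_{t'\le t}\frac{\exp\big(\mathbb E_{t'}z_{t',e}-2\mathbb E_{t'}z_{t',e}^2\big)}{1+z_{t',e}}$$
is a supermartingale that starts at $1$. By Markov's inequality, its final value is at most $e^\iota/|\mathcal E|$, except with probability $|\mathcal E|e^{-\iota}$. The denominators multiply to the final weight $w_e$, so $\sum_t(\mathbb E_tz_{t,e}-2\mathbb E_tz_{t,e}^2)\le\iota$. Substitute $\mathbb E_tz_{t,e}=\eta_e\mathbb E_tg_{t,e}$ and $\mathbb E_tz_{t,e}^2=\eta_e^2\mathbb E_tg_{t,e}^2/q_t$, and take a union bound over the experts. ∎

**Lemma 3.** *With probability at least $1-\delta$, the following hold for all cells and agents.*

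*(i) $\mathbb E_{\rm id}[v-X]\le7\alpha\big(1/H+\mathbb E_{\rm id}(X-v)^2\big)$.*

*(ii) $\mathbb E_\psi[X-v]\le4\alpha\big(1/H+\mathbb E_\psi(X-v)^2\big)$ for every constant map $\psi$. In the dense variant, this holds for every map $\psi$.*

*(iii) With sparse probing, for all $a,b\in\mathcal A_i$,*
$$\sum_{\mathbf a_{-i}}\mu(a,\mathbf a_{-i})\big(Q(b,\mathbf a_{-i})-Q(a,\mathbf a_{-i})\big)\le4\alpha\,\mu_i(a)+\frac{2\alpha}{HA}.$$

*(iv) With sparse probing, agent $i$ probes $O(m(H+A_i\iota))$ times.*

*Proof.* We work on the event of Lemma 2, and use $\iota/\alpha\le\alpha m$ throughout.

*Part (iii).* For $e=(a,b,j)$, the gain vanishes unless $j_t(a)=j$. In that case $g_{t,e}^2\le p_t(a)^2$ and $q_t\ge2^{-j}p_t(a)$. Lemma 2 gives
$$\sum_t\mathbb E_tg_{t,e}\le2^j\alpha m+2\alpha\sum_{t:\,j_t(a)=j}p_t(a).$$
Sum over $j\le j_T(a)$. Since $\sum_tp_t(a)=T\mu_i(a)$, we have $\sum_{j\le j_T(a)}2^j\le2(1+T\mu_i(a)/m)$. The total is therefore at most $2\alpha m+4\alpha T\mu_i(a)$. Dividing by $T=mHA$ proves (iii).

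*Part (iv).* While $j_t(a)=j$, the probabilities $p_t(a)$ add up to at most $2^jm+1\le2^{j+1}m$. Hence
$$\sum_tq_t\le\frac TA+\sum_a\sum_t2^{-j_t(a)}p_t(a)\le mH+2mA_i(J+1).$$
If $I_t$ indicates a probe, then $\mathbb E_t\exp(I_t-2q_t)\le1$. So $\sum_tI_t\le2\sum_tq_t+\iota$, except with probability $e^{-\iota}$. Since $J+1\le\iota\le m$, this proves (iv).

*Part (i).* Let $u$ and $\sigma^2$ be the mean and variance of $X$ under $\mathbb E_{\rm id}$. The variable $Y=X+3\alpha(X-X')^2$ lies in $[0,2]$ and has mean $u+6\alpha\sigma^2$. Its variance is at most $2\sigma^2+36\alpha^2\sigma^2\le3\sigma^2$. By Bernstein's inequality, except with probability $2e^{-\iota}$,
$$|\bar Y_i-u-6\alpha\sigma^2|\le\sqrt{\frac{6\sigma^2\iota}{mH}}+\frac{4\iota}{3mH}\le\alpha\sigma^2+\frac{2\alpha}H .$$
Thus
$$u+5\alpha\sigma^2\le\bar Y_i+\frac{2\alpha}H\le u+7\alpha\sigma^2+\frac{4\alpha}H.\tag{1}$$
The right inequality and $\sigma^2\le\mathbb E_{\rm id}(X-v)^2$ give (i).

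*Part (ii).* We first show that, for every real $c$,
$$\mathbb E_\psi X-u\le\frac\alpha H+4\alpha\,\mathbb E_\psi(X-c)^2+4\alpha\,\mathbb E_{\rm id}(X-c)^2.\tag{2}$$
Let $\psi$ be the constant $b$. Since $q_t\ge1/A$, Lemma 2 gives $\sum_t\mathbb E_tg_{t,b}\le A\alpha m+2\alpha\sum_t\mathbb E_tg_{t,b}^2$. Moreover,
$$g_{t,b}^2\le2\sum_ap_t(a)\big[(x(\psi(a))-c)^2+(x(a)-c)^2\big].$$
Dividing by $T$ gives (2). For a general map in the dense variant, sum Lemma 2 over the experts $(a,\psi(a),0)$. Their first terms add up to at most $A\alpha m$, and the sum of their squared gains obeys the same displayed bound. So (2) holds there as well.

If $v=(H-h+1)/H$, then $X\le v$ and (ii) is immediate. Otherwise (1) gives $5\alpha\sigma^2\le v-u\le1$. Since $\alpha\le1/20$,
$$4\alpha\,\mathbb E_{\rm id}(X-v)^2=4\alpha\sigma^2+4\alpha(v-u)^2\le v-u .$$
Taking $c=v$ in (2) proves (ii).

Finally, $|\mathcal E|\le3HA^3$. The total failure probability is at most $NSH\,(9H^2A^6+3)\,e^{-\iota}\le\delta$. ∎

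**Proof of Theorem 1.** We work on the event of Lemma 3 and divide all rewards by $H$. A probe by agent $i$ costs $A_i$ calls. Part (iv), summed over the agents and the $HS$ cells, gives the stated number of calls.

Fix an agent $i$ and a modification, which may depend on the history. For a trajectory that starts at step $h$, consider
$$Z_k=\sum_{h'=h}^{k-1}\frac{r_{h',i}}H+v_{k,i}(s_k)\in[0,1],\qquad k=h,\dots,H+1 .$$
Its increment at step $k$ is $X-v$ for the current cell. The table entry at that cell is independent of the past. This yields two facts, valid from every cell.

- If all agents obey, part (i) and Lemma 1, applied to $1-Z_k$, show that the continuation value of agent $i$ is at least $v_{h,i}(s)-14\alpha$.
- If agent $i$ has already disobeyed, its action is conditionally independent of the current table entry, which the others still follow. Part (ii) and Lemma 1 show that its continuation value is at most $v_{h,i}(s)+8\alpha$.

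Let $\tau$ be the first step at which agent $i$ disobeys, with $\tau=\infty$ if it never does. Couple the modified and obedient trajectories up to $\tau$. At that step, let $\mathbf a$ be the recommended joint action and $b$ the action played by agent $i$. Applying the two facts at step $\tau+1$ gives
$$\frac{V_i^{\psi\diamond\bar\pi}-V_i^{\bar\pi}}H\le22\alpha+\sum_{h=1}^H\mathbb E\Big[\mathbb 1[\tau=h]\big(Q(b,\mathbf a_{-i})-Q(\mathbf a)\big)\Big],$$
where $Q$ refers to the cell $(h,s_h)$.

Condition on a history up to $s_h$ with $\tau\ge h$. The modification is now a fixed map of the recommendation. Sum part (iii) over the recommendations that this map changes, and then average over the histories. The $h$-th term is at most $4\alpha\Pr(\tau=h)+2\alpha/H$. The total gain is therefore at most $28\alpha H=\varepsilon$. ∎

**Proof of Theorem 2.** Each cell uses $T\sum_iA_i+2mH$ calls. In the dense variant, part (ii) holds for every map. Lemma 1 therefore bounds the rescaled value of every modification by $v_{1,i}(s_1)+8\alpha$. The obedient value is at least $v_{1,i}(s_1)-14\alpha$, as above. The gain is at most $22\alpha H\le\varepsilon$. ∎

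## Appendix C: Proofs for Section 4.1

### C.1 The Construction

For an integer $d$, let $L=2^d$ and let $B$ be the least power of two with $B\ge100d^2$. Choose the largest $d$ such that $4LB^2\le A$. Then $d=O(\log A)$ and $L=\Omega(A/\log^4A)$. We assume that $A$, and hence $d$, is large.

**Keys.** Consider the polynomials of degree less than $d$ over $\mathbb F_B$. Let $\mathcal K$ be an $\mathbb F_2$-subspace of them that has size $L$ and contains the constants. Its elements are the *keys*. Two distinct keys agree on fewer than $d$ points, and the value of a uniform key at any fixed point is uniform on $\mathbb F_B$. The hidden sequence $\xi$ consists of $\xi_0=0$ and independent uniform keys $\xi_1,\dots,\xi_L$.

**Questions.** The *nodes* are the dyadic subintervals of $[0,L]$. They form a binary tree of depth $d$ with leaves $[t,t+1]$. Let $t(I)$ be the midpoint of $I$ if $I$ is internal, and its left endpoint if $I$ is a leaf. Every node has the *question* $(I,t(I))$. A leaf also has the question $(I,t(I)+1)$.

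**Actions.** The three agents have the same action set, which consists of:

- the nodes;
- for each question $(I,t)$, the *answers* $(I,t,c,y)$ with $c,y\in\mathbb F_B$;
- for each question $(I,t)$, two *verdicts* $I^{t+}$ and $I^{t-}$, which are the right and left children of $I$ if $I$ is internal, and new actions if $I$ is a leaf;
- the *key actions* $(k,b,u)$ with $0\le k\le d$, $b\in\{0,1\}$, and $u\in\mathcal K$.

These number at most $4LB^2$, and we add dummy actions to reach $A$. An answer is *correct* if $y=\xi_t(c)$. Let $C^+_{I,t}$ and $C^-_{I,t}$ be the sets of correct and incorrect answers to $(I,t)$.

**Hidden bits.** A joint action *addresses* $(t,u,u')$ if it consists, in some order, of $(k,0,u)$, $(k,1,u')$, and an answer or verdict of a depth-$k$ node $I$ with $t(I)=t$. A joint action addresses at most one triple. Set $G(\mathbf a)=1$ if $\mathbf a$ addresses $(t,\xi_t,\xi_{t+1})$ for some $t$, and $G(\mathbf a)=0$ otherwise.

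A *test* is a function $f=f^0+f^1G$ of the joint action, where $f^0$ and $f^1$ take values in $[-1,1]$ and do not depend on $\xi$.

**A deviation.** Define nonnegative weights $W(a,a')$, which depend on $\xi$, as follows.

- A node $I$ of depth $k$ sends weight $1/B$ to each correct answer to each of its questions. It also sends weight $1$ to each of $(k,0,\xi_{t(I)})$ and $(k,1,\xi_{t(I)+1})$.
- An answer in $C^\pm_{I,t}$ sends weight $1$ to $I^{t\pm}$.

All other weights are zero. The resulting directed graph is acyclic, so we can define $\rho(a)=1+\sum_{a'}W(a,a')\rho(a')$. This number depends only on the type and depth of $a$, and not on $\xi$. Its maximum is $R=\rho(\mathrm{root})=4d+7$. Let
$$(\mathsf Wf)(a)=\sum_{a'}W(a,a')f(a')+\frac{f(\mathrm{root})}R,$$
and let $\mathsf W_i$ apply this operator to the $i$-th coordinate.

Consider the randomized modification that moves from $a$ to $a'$ with probability $W(a,a')\rho(a')/R$, moves to the root with probability $1/R$, and otherwise stays. The probabilities of moving add up to $\rho(a)/R\le1$. If $U_i(\mathbf a)=f_i(\mathbf a)/\rho(a_i)$, then the gain of agent $i$ from this modification is
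$$\frac1R\,\mathbb E_\mu[\mathsf W_if_i-f_i].\tag{3}$$

### C.2 Every Equilibrium Reveals the Last Key

Let $I_\star=[L-1,L]$. Call a pair $(\xi,\mu)$ *uninformed* if the marginal of agent 3 satisfies
$$\mu_3(C^+_{I_\star,L})\le\tfrac14\,\mu_3(C^+_{I_\star,L}\cup C^-_{I_\star,L}).$$

**Lemma 4.** *There are $\zeta=d^{-O(1)}$ and tests $f_1,f_2,f_3$ such that $\sum_i\mathbb E_\mu[\mathsf W_if_i-f_i]\ge\zeta$ for every uninformed pair $(\xi,\mu)$.*

*Proof.* Suppose that no such tests exist for a given $\zeta$. The sum is bilinear in the coefficients $(f_i^0,f_i^1)$ and the joint law of $(\xi,\mathbf a)$. The coefficients range over a cube, and the mixtures of uninformed pairs form a polytope. By the minimax theorem, there is a random uninformed pair whose expected sum is less than $\zeta$ for all tests.

For this random pair, and any function $f$ that may depend on $\xi$, define $\nu(f)=R^3\,\mathbb E\,\mathbb E_\mu f$. Taking one test to be $\pm f$ and the other two to be zero gives
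$$|\nu(\mathsf W_if)-\nu(f)|\le R^3\zeta\qquad\text{for every test }f\text{ and every }i.\tag{4}$$
We derive a contradiction from (4).

We identify actions and sets of actions with their indicators, and write $\nu(x,y,z)=\nu(x\otimes y\otimes z)$. Let $*$ denote the constant function $1/R$, so that $\nu(*,*,*)=1$. Let $K_k$ be the set of all actions $(k,0,u)$.

If the coefficients of several tests have disjoint supports, then every signed sum of them is a test. Their absolute errors in (4) therefore *add up* to at most $R^3\zeta$. The argument below uses $d^{O(1)}$ such disjoint families, with multipliers at most $B$. We write $\approx$ and $\lesssim$ for relations whose errors, summed over all the nodes at which they are used, are at most $d^{O(1)}\zeta$. Tests are closed under permuting the agents, so Steps 1–3 hold for every order of the three arguments.

*Step 1: Mass is conserved down the tree.* Let $y$ and $z$ each be a node, a verdict, or $*$. The definition of $\mathsf W$ gives
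$$\mathsf W\,\mathrm{root}=*,\qquad\mathsf W(C^+_{I,t}\cup C^-_{I,t})=I,\qquad\mathsf WI^{t\pm}=C^\pm_{I,t},\qquad\mathsf WK_k=\sum_{\mathrm{depth}(I)=k}I .$$
The four functions to which $\mathsf W$ is applied do not depend on $\xi$. Hence (4) gives $\nu(\mathrm{root},y,z)\approx\nu(*,y,z)$ and
$$\nu(I^{t\pm},y,z)\approx\nu(C^\pm_{I,t},y,z),\qquad\nu(I^{t+},y,z)+\nu(I^{t-},y,z)\approx\nu(I,y,z).$$
It follows that $\nu(K_k,y,z)\approx\nu(*,y,z)$.

Let $\lambda$ be the restriction of $\nu$ to triples of leaves. Expanding one argument at a time shows that, for nodes $I_1,I_2,I_3$, the value $\nu(I_1,I_2,I_3)$ is approximately the $\lambda$-mass of the triples below them. In particular, the total mass of $\lambda$ is $\approx1$.

*Step 2: A question can be passed between agents.* Let $(I',t)$ and $(I,t)$ be two questions about the same key. The test
$$f=\sum_{c,y}(I',t,c,y)\otimes(I,t,c,y)\otimes I$$
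satisfies $\mathsf W_1f=\frac1B\,I'\otimes C^+_{I,t}\otimes I$ and $\mathsf W_2f=\frac1B\,C^+_{I',t}\otimes I\otimes I$. By (4) and Step 1,
$$\nu(I',I^{t\pm},I)\approx\nu(I'^{\,t\pm},I,I).\tag{5}$$
The version with minus signs follows by subtracting the version with plus signs from $\nu(I',I,I)$.

*Step 3: One agent cannot pass while another fails.* Let $I$ have depth $k$, and put $t=t(I)$. Let $(I,t')$ be a question of $I$, so that $t'\in\{t,t+1\}$, and put $z=I^{t'-}$. Consider the test
$$f=\sum_{u,c}(k,0,u)\otimes(I,t,c,u(c))\otimes z .$$
We have $\mathsf W_1f\ge I\otimes C^+_{I,t}\otimes z$. Since distinct keys agree on fewer than $d$ points, we also have
$$\mathsf W_2f\le\Big((k,0,\xi_t)+\frac dBK_k\Big)\otimes I\otimes z .$$
By (4) and Step 1,
$$\nu(I,I^{t+},z)\lesssim\nu\big((k,0,\xi_t),I,z\big)+\frac dB\,\nu(*,I,I).\tag{6}$$

Now consider
$$g=(k,0,\xi_t)\otimes(k,1,\xi_{t+1})\otimes z,\qquad g'=(k,0,\xi_t)\otimes(k,1,\xi_{t+1})\otimes C^-_{I,t'} .$$
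Both are tests of the form $f^1G$. For $g'$, this is because when $G=1$ the first two actions display $\xi_t$ and $\xi_{t+1}$, which determine whether the answer is correct.

We have $\mathsf W_2g\ge(k,0,\xi_t)\otimes I\otimes z$ and $\mathsf W_3g=g'$. Also $\mathsf W_3g'=0$, since no weight is sent to an incorrect answer. Therefore
$$\nu\big((k,0,\xi_t),I,z\big)\lesssim\nu(g)\approx\nu(g')\approx0 .$$
Substituting into (6) and summing over the nodes of depth $k$, with one question $(I,t')$ for each, gives
$$\sum_{\mathrm{depth}(I)=k}\nu\big(I,I^{t(I)+},I^{t'-}\big)\lesssim\frac dB.\tag{7}$$

*Step 4: The three searches agree.* Let $D$ be the $\lambda$-mass of the triples whose leaves are not all equal. For such a triple, take the smallest node that contains all three leaves. One leaf lies under its right child and another under its left child. Applying (7) at each of the $d$ internal depths, in each of the six orders, gives $D\lesssim6d^2/B$.

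*Step 5: No leaf can hold the mass.* For a leaf $I=[t,t+1]$, Step 1 gives
$$\nu(I,I,I)\lesssim\nu(I,I^{t+},I^{(t+1)-})+\nu(I,I^{t-},I)+\nu(I,I,I^{(t+1)+}).$$
We sum each term over the leaves. By (7), the first sum is $\lesssim d/B$.

For the second term, suppose first that $t=0$. The set $C^-_{I,0}$ does not depend on $\xi$, and $\mathsf W$ maps it to zero, so the term is $\approx0$. If $t>0$, let $I'$ be the ancestor of $I$ with midpoint $t$. Step 1 and (5) give
$$\nu(I,I^{t-},I)\lesssim\nu(I',I^{t-},I)\approx\nu(I'^{\,t-},I,I).$$
The leaf $I$ lies under the right child of $I'$, so the last quantity counts only triples that are not all equal. Different leaves $I$ count different triples. The second sum is therefore $\lesssim D$.

For the third term, the same argument with the ancestor of midpoint $t+1$ shows that the leaves other than $I_\star$ contribute $\lesssim D$. For $I_\star$, the random pair is uninformed, so
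$$\nu(I_\star,I_\star,I_\star^{L+})\lesssim\nu(*,*,C^+_{I_\star,L})\le\tfrac14\,\nu(*,*,C^+_{I_\star,L}\cup C^-_{I_\star,L})\lesssim\tfrac14 .$$

Altogether,
$$1\approx D+\sum_{I\text{ leaf}}\nu(I,I,I)\lesssim3D+\frac dB+\frac14\lesssim\frac{19d^2}B+\frac14\le0.44 .$$
The accumulated error is at most $d^{O(1)}\zeta$. This is a contradiction when $\zeta=d^{-C'}$ for a sufficiently large absolute constant $C'$. ∎

### C.3 The Last Key Is Hard to Learn

**Lemma 5.** *There is an absolute constant $c_0>0$ such that, for all $\theta\le1/8$, a learner that makes at most $n=c_0L^2/\theta^2$ flips outputs a $\mu$ for which $(\xi,\mu)$ is uninformed with probability at least $0.9$.*

*Proof.* A joint action that addresses no triple gives a fair coin. We may therefore assume that the learner flips coins indexed by triples $(t,u,u')$.

We analyze a modified experiment that runs in phases $\ell=0,1,\dots,L$. Its *record* contains the learner's randomness, the flips, and the disclosures described next. In phase $\ell$, the keys $\xi_0,\dots,\xi_\ell$ have been disclosed. Coins with $t\le\ell$ have their true bias, and coins with $t>\ell$ are fair.

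In a phase $\ell<L$, let $\Lambda_u$ be the product of $1+2\theta y$ over the outcomes $y$ of the coin $(\ell,\xi_\ell,u)$ in this phase. The first time that $|\Lambda_u-1|\ge1/2$, we *open* $u$, which means disclosing whether $u=\xi_{\ell+1}$. The phase ends, and $\xi_{\ell+1}$ is disclosed, when the true key is opened or when $L/2$ keys have been opened.

Given the record, $\xi_{\ell+1}$ is distributed over the unopened keys in proportion to $\Lambda_u$, and the later keys are independent and uniform. Just before any flip or opening, at least $L/2$ unopened keys have $\Lambda_u>1/2$, and all unopened keys have $\Lambda_u<2$. So every value of $\xi_{\ell+1}$ has conditional probability at most $8/L$.

Let $F$ and $F'$ be the expected numbers of openings of wrong keys and of true keys. The coin of a wrong key is fair. Each flip of it before it is opened increases $(\Lambda_u-1)^2$ by $4\theta^2\Lambda_u^2\le9\theta^2$ in conditional expectation. An opening requires $(\Lambda_u-1)^2\ge1/4$, so $F\le36\theta^2n$.

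The bound on the conditional probabilities gives $F'\le\frac8L(F+F')$, and hence $F'\le16F/L$. The final phase therefore satisfies
$$\mathbb E\,\ell\le F'+2F/L\le648\,c_0L .$$
So $\ell\le L-2$, except with probability $1296c_0$. In that case $\xi_L$ is uniform given the record, and each answer to $(I_\star,L)$ is correct with probability $1/B$. By Markov's inequality, $(\xi,\mu)$ is then uninformed except with probability $4/B$.

Finally, apply the same bookkeeping to the true experiment. The two experiments differ only when the learner flips $(t,\xi_t,\xi_{t+1})$ with $t>\ell$. In the modified experiment, each flip is of this kind with probability at most $8/L^2$. Such a flip contributes $-\frac12\log(1-4\theta^2)\le4\theta^2$ to the relative entropy.

By the chain rule, the relative entropy of the modified joint law of $\xi$ and the record, with respect to the true one, is at most $32c_0$. By Pinsker's inequality, their total variation distance is at most $4\sqrt{c_0}$. For small $c_0$, we have $1296c_0+4/B+4\sqrt{c_0}\le0.1$. ∎

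**Proof of Proposition 1.** Let $U_i(\mathbf a)=f_i(\mathbf a)/\rho(a_i)$, with the tests of Lemma 4. This is a coin family, because $\rho\ge1$ does not depend on $\xi$. A randomized modification is a mixture of deterministic ones. By (3) and Lemma 4, every uninformed pair therefore has $\mathrm{gap}(\mu)\ge\zeta/R$. By Lemma 5, the family is $(c_0L^2,\zeta/R)$-hard. ∎

## Appendix D: Proofs for Section 4.2

We also use the *bandit family*. It has $U_1(\mathbf a)=G(\mathbf a)=\mathbb 1[a_1=a^\star]$ for a uniform action $a^\star$, and $U_2=U_3=0$. This family is $(c_1A,1/2)$-hard for a small absolute constant $c_1$ and large $A$. Indeed, if all coins were fair, then $a^\star$ would be independent of the output, and $\mu_1(a^\star)>1/2$ would have probability at most $2/A$. The relative entropy of that experiment with respect to the true one is at most $4c_1$, so Pinsker's inequality gives the claim.

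**Proof of Theorem 3.** Fix a $(\Gamma,\gamma)$-hard coin family and a number $\kappa\in\{1,1/H\}$. Set $\theta=1200\,\varepsilon/(H\gamma)$. For both of our families, $\theta\le1/8$ when the constant $C$ is large enough.

*The game.* The states are a waiting state $s_1$, four absorbing states $z_0,\dots,z_3$, and $S-5$ game states. For $i=1,2,3$, agent $i$ receives reward $1$ at each step spent in $z_i$. All other rewards are zero, and any further agents have no influence.

Let $H_0=\lfloor H/2\rfloor$. The *game cells* are the pairs $(h,s)$ with $2\le h\le H_0+1$ and $s$ a game state. There are $M=H_0(S-5)$ of them, and each game cell $c$ holds an independent draw $U^c$ from the family. The transitions are as follows.

- From $s_1$ at a step $h\le H_0$, the next state is a uniform game state with probability $1/(\kappa H)$, and $s_1$ otherwise. At later steps it is $s_1$.
- At a game cell $c$, the episode *settles* with probability $\kappa$. It then moves to $z_i$ with probability $\frac14+\frac\theta8U_i^c(\mathbf a)$ for $i=1,2,3$, and to $z_0$ otherwise.
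- In all remaining cases, a game state has the same transitions as $s_1$.

Before an episode settles, its states depend on neither the actions nor the hidden bits. The probability of settling at $c=(h,s)$ is
$$\omega_c=\frac{(1-1/H)^{h-2}}{H(S-5)}\ge\frac1{6M}.$$
For a policy $\pi$, let $\mu_c$ be the law of the joint action at $c$, given that $c$ is visited. This law is determined by $\pi$ alone, and
$$V_i^\pi=\sum_{c=(h,s)}\omega_c\,(H-h)\Big(\frac14+\frac\theta8\,\mathbb E_{\mu_c}U_i^c\Big),\qquad\text{with }H-h\ge H/4 .\tag{8}$$

*Many cells remain unsolved.* A settling transition can be simulated from a single flip $y$ of $\mathbf a$. Move to $z_i$ with probability $\frac14+\frac\theta8U_i^0(\mathbf a)+\frac y{16}U_i^1(\mathbf a)$. These three numbers are positive and sum to less than $1$. No other transition depends on the hidden bits. Thus $K$ calls use at most $\kappa K$ flips in expectation, and $K$ episodes use at most $K$ flips.

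Suppose that the expected number of flips is at most $M\Gamma/(20\theta^2)$. Then the expected fraction of game cells that receive more than $\Gamma/\theta^2$ flips is at most $0.05$.

For a fixed cell $c$, we obtain a learner for the coin family by simulating all other cells and stopping before this budget is exceeded. So the probability that $c$ stays within the budget and has $\mathrm{gap}(\mu_c)<\gamma$ is at most $0.1$. By Markov's inequality, with probability at least $0.7$, at least half of the game cells have $\mathrm{gap}(\mu_c)\ge\gamma$.

*The local gains add up.* Let agent $i$ use its best map against $\mu_c$ at each game cell $c$, and the identity elsewhere. In each of the following cases, its gain is the sum of its local gains, weighted as in (8).

1. *$\kappa=1$.* An episode visits at most one game cell, and the modification changes nothing before that visit.
2. *$\pi$ is unmonitored.* The modification does not change the law of the recommendations at any game cell.
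3. *The family is the bandit family.* Agent 1 plays the hidden action at each game cell whatever it is recommended, and no other agent affects its value.

In these cases, with probability at least $0.7$, the gains of the three agents add up to at least
$$\frac M2\cdot\frac1{6M}\cdot\frac H4\cdot\frac\theta8\cdot\gamma=\frac{H\theta\gamma}{384}>3\varepsilon ,$$
so the output is not an $\varepsilon$-approximate CE. An algorithm that succeeds with probability $1/2$ must therefore use more than $M\Gamma/(20\theta^2)$ flips in expectation. In the generative model, this requires
$$K=\Omega\Big(\frac{H^3S\,\Gamma\gamma^2}{\kappa\,\varepsilon^2}\Big)$$
calls. When $\kappa=1$, the same bound holds for online episodes.

The family of Proposition 1 with $\kappa=1$ gives part (c) and the $H^3SA^2$ term of part (a). The bandit family with $\kappa=1/H$ gives the $H^4SA$ term of part (a). The family of Proposition 1 with $\kappa=1/H$ gives part (b). ∎
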